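# Optimal and Efficient Pure Exploration for Combinatorial Semi-Bandits without Independent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial semi-bandit, an agent plays sets of arms, sees one reward from each, and must identify the best set in a second family with confidence $1-\delta$. The classical formula for the optimal sample complexity rests on the independence of the arms. We determine the optimal sample complexity, as $\delta\to0$, under every dependence assumption that is stable under processing the arms separately and under independent repetition. Examples are dependency graphs, $k$-wise independence, shared latent sources, and the absence of any assumption. The sum of Kullback–Leibler divergences in the classical formula is replaced by a norm that depends only on the assumption. This norm is the weighted independence number for a dependency graph, and the maximum when nothing is assumed. For Gaussian arms we give an asymptotically optimal meta-algorithm whose finite-time bound involves neither the number of actions nor the number of answers. Under arbitrary dependence, and under $k$-wise independence for fixed $k$, it runs in polynomial time for all action and answer sets given by linear optimization oracles.

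## 1 Introduction

In a stochastic bandit, each of $d$ arms produces a sequence of i.i.d. rewards with unknown mean. In fixed-confidence pure exploration, an agent samples the arms until it can answer a question about the means with error probability at most $\delta$. For independent arms the optimal number of rounds is asymptotically $\ln(1/\delta)/D$, where

$$D=\sup_{w}\ \inf_{\lambda}\ \sum_{a=1}^d w_a\, d_{\rm KL}(\mu_a,\lambda_a). \tag{1}$$

Here $w$ ranges over sampling proportions and $\lambda$ over the means with a different answer (Chernoff, 1959; Garivier and Kaufmann, 2016).

Jourdan, Mutný, Kirschner and Krause (2021) brought this theory to combinatorial semi-bandits, where actions and answers are two arbitrary families of sets of arms. Their CombGame algorithm attains (1), and it handles exponentially many actions through a linear optimization oracle. They point to two restrictions. The algorithm enumerates the neighbors of its current answer, which is too slow for general answer sets. It also needs independent arms, and they ask how much of its efficiency survives correlation.

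Independence is a strong requirement. Links in a network share routers, and candidate models are often evaluated on the same data in different orders. The analysis of UCB does not need it: Auer et al. (2002) remark that their bounds hold for any dependence between the reward sequences of different arms. Formula (1) does need it. The sum expresses that several arms are much less likely to mislead the agent together than each is alone.

We ask what replaces (1) when the agent is entitled to less than independence, and whether the new optimum can be reached efficiently.

**Contributions**

1. We associate a norm $\kappa$ with each dependence assumption. For arms from any regular one-parameter exponential family, the optimal sample complexity is given by (1) with the sum replaced by $\kappa$ (Theorems 3 and 8). This holds at every instance, including those whose arms happen to be independent.
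2. We compute $\kappa$ for the standard assumptions (Proposition 2).
3. For Gaussian arms we give an asymptotically optimal meta-algorithm, CornerTrack. Its lower-order terms are polynomial in $d$, however many actions and answers there are (Theorem 7).
4. Without any independence assumption, CornerTrack runs in polynomial time for every pair of action and answer sets with linear optimization oracles (Theorem 6). Thus both restrictions of CombGame can be removed together, while keeping exact asymptotic optimality for the assumption made.

### 1.1 Related Work

Track-and-Stop (Garivier and Kaufmann, 2016), the game approach (Degenne et al., 2019) and CombGame all attain (1). For Gaussian arms and combinatorial answers, their stopping rule maximizes a linear function plus the square root of another one. This problem is NP-hard in general (Atamtürk and Gómez, 2017).

Several works address this cost. Chen et al. (2017) come within a constant factor of (1) when the answer set also has a pseudo-polynomial algorithm for the exact-weight problem. Katz-Samuels et al. (2020) need only a linear oracle, but a Gaussian width multiplies $\ln(1/\delta)$ in their bound. Tzeng et al. (2023) propose a polynomial-time algorithm targeting (1), in which the best response is approached through a Lagrangian game. All these guarantees presuppose independent arms.

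Algorithms built on one confidence interval per arm, such as LUCB (Kalyanakrishnan et al., 2012) and CLUCB (Chen et al., 2014), remain correct under any dependence. Chen et al. (2017) observe that they can lose a factor $d$ against (1). Our lower bound shows that, on their example, every algorithm that does not assume independence suffers this loss.

Correlation within a round has been studied for regret (Kveton et al., 2015; Degenne and Perchet, 2016) and for best-arm identification (Saad et al., 2023). Those works take the rounds to be independent, which is a narrower model than ours.

Our tools have classical sources. Concentration and the merging of evidence under limited independence are treated by Finner (1992), Janson (2004) and Vovk and Wang (2021). We build laws with a given dependency graph by inclusion–exclusion, as Shearer (1985) did. The lower bound truncates likelihood ratios like Lai and Robbins (1985), and edits reward sequences like Simchowitz et al. (2017).

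## 2 Preliminaries

We define the problem, introduce the norm attached to a dependence assumption, and state the lower bound. Products, quotients, powers and inequalities of vectors are coordinate-wise. We write $L=\ln(1/\delta)$, and $C$ denotes universal constants.

### 2.1 Problem Formulation

Arm $a\in[d]$ has an i.i.d. reward sequence $X_a=(X_{a,n})_{n\ge1}$ with mean $\mu_a$. Its law belongs to a known regular one-parameter exponential family, whose means fill an open interval. The $n$-th observation of arm $a$ returns $X_{a,n}$. An *environment* $\nu$ is a joint law of $(X_1,\dots,X_d)$. We write $d_{\rm KL}(\mu,\lambda)$ for the vector of divergences between the marginals.

The *action set* $\mathcal A\subset2^{[d]}$ covers all arms. Playing $A\in\mathcal A$ takes one round and gives one observation of each arm in $A$. We denote by $N_t\in\mathbb N^d$ the numbers of observations after $t$ rounds. The feasible sampling proportions form the polytope

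$$\mathcal S=\operatorname{conv}\{\mathbf 1_B:\ B\subset A\text{ for some }A\in\mathcal A\}.$$

It is down-closed in $\mathbb R_+^d$ and contains $\mathbf 1/d$. We always have $N_t\in t\mathcal S$.

The *answer set* $\mathcal I\subset2^{[d]}$ may differ from $\mathcal A$. Let $\mathcal M$ be the set of mean vectors $\lambda$ for which $I^*(\lambda)=\arg\max_{I\in\mathcal I}\langle\lambda,\mathbf 1_I\rangle$ is unique. For the true $\mu\in\mathcal M$ we write

$$I^*=I^*(\mu),\qquad \Delta_J=\langle\mu,\mathbf 1_{I^*}-\mathbf 1_J\rangle,\qquad \Delta_{\min}=\min_{J\ne I^*}\Delta_J .$$

The set $\mathrm{Alt}(\mu)=\{\lambda\in\mathcal M:I^*(\lambda)\neq I^*\}$ is assumed nonempty. Any mean vector at which $I^*$ is not optimal is a limit of points of $\mathrm{Alt}(\mu)$, so it may be used in the infima below. The agent accesses $\mathcal A$ and $\mathcal I$ through oracles that maximize a linear function over them.

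**Dependence models.** A *dependence model* $\mathcal C$ is a class of joint laws of $d$ random elements $(Z_1,\dots,Z_d)$, with values in standard Borel spaces, satisfying three conditions.

- **(D1)** Every tuple with independent components is in $\mathcal C$.
- **(D2)** If $(Z_a)_a\in\mathcal C$, then $(f_a(Z_a))_a\in\mathcal C$ for all measurable maps $f_a$.
- **(D3)** If $(Z_a)_a$ and $(Z'_a)_a$ are in $\mathcal C$ and independent of each other, then $((Z_a,Z_a'))_a\in\mathcal C$.

The following classes clearly satisfy them.

- *Dependency graph $G$.* Whenever $S,T\subset[d]$ are disjoint and no edge joins them, $(Z_a)_{a\in S}$ is independent of $(Z_a)_{a\in T}$. The edgeless graph gives independence, and the complete graph allows *arbitrary dependence*.
- *$k$-wise independence.* Any $k$ components are mutually independent.
- *Latent sources.* Each arm has a given finite nonempty set $\mathcal V_a$ of sources. The component $Z_a$ is a function of these sources and of a private variable. All sources and private variables are independent.

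**Policies.** A strategy consists of a sampling rule, a stopping time $\tau_\delta$ and a recommendation $\hat I$. It may use a random seed independent of the rewards. It is *$\delta$-PAC for $\mathcal C$* if $\mathbb P_\nu[\tau_\delta=\infty\text{ or }\hat I\ne I^*(\mu)]\le\delta$ for every environment $\nu\in\mathcal C$ with means $\mu\in\mathcal M$.

### 2.2 The Dependence Norm

The relevant feature of a model is how often it lets rare events occur together. For $x\in\mathbb R_+^d$, define

$$\kappa_0(x)=\inf\Big\{-\ln\mathbb P[Z=\mathbf 1]:\ Z\in\mathcal C\text{ is }\{0,1\}^d\text{-valued and }\mathbb P[Z_a=1]\le e^{-x_a}\text{ for all }a\Big\}.$$

**Lemma 1.** *The limit $\kappa(x)=\lim_{t\to\infty}\kappa_0(tx)/t$ exists. The function $\kappa$ is monotone, subadditive and positively homogeneous, and*

$$\max_a x_a\le\kappa(x)\le\kappa_0(x)\le\sum_a x_a .$$

*Moreover, $u\mapsto\sqrt{\kappa(u^2)}$ is a norm on $\mathbb R^d$.*

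We call $\kappa$ the *dependence norm* of $\mathcal C$. It has *order $k$* if $\kappa(x)=\max_{|S|\le k}\kappa(x\mathbf 1_S)$ for all $x$. Every dependence norm has order $d$.

**Proposition 2.** *The dependence norms of the models above are those of Table 1. Each of these models satisfies $\kappa_0\le\kappa+d\ln(2d)$.*

| Model | $\kappa(x)$ | Order |
|---|---|---|
| Independence | $\sum_a x_a$ | $d$ |
| Arbitrary dependence | $\max_a x_a$ | $1$ |
| Dependency graph $G$ | maximum weight of an independent set of $G$ | independence number of $G$ |
| $k$-wise independence | sum of the $k$ largest coordinates | $k$ |
| Latent sources | $\max\{\langle p,x\rangle: p\ge0,\ \sum_{a:\,s\in\mathcal V_a}p_a\le1\text{ for all sources }s\}$ | $d$ |

*Table 1: Dependence norms.*

### 2.3 Sample Complexity Lower Bound

Define

$$g(\mu,w)=\inf_{\lambda\in\mathrm{Alt}(\mu)}\kappa\big(w\,d_{\rm KL}(\mu,\lambda)\big),\qquad D_{\mathcal C}=\sup_{w\in\mathcal S}g(\mu,w). \tag{2}$$

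The *complexity* $D_{\mathcal C}$ is positive and finite. For Gaussian arms $\mathcal N(\mu_a,\sigma_a^2)$, we collect logarithmic factors in

$$\Lambda=\ln\big(ed\,(1+L)(1+\|\sigma\|_1/\Delta_{\min})\big).$$

**Theorem 3.** *Let $\mathcal C$ be any dependence model, and let $\nu\in\mathcal C$ have means $\mu\in\mathcal M$. All strategies that are $\delta$-PAC for $\mathcal C$ satisfy*

$$\liminf_{\delta\to0}\frac{\mathbb E_\nu[\tau_\delta]}{\ln(1/\delta)}\ge\frac1{D_{\mathcal C}} .$$

*For Gaussian arms and the models of Table 1, they satisfy, for every $\delta\in(0,1)$,*

$$\sqrt{\mathbb E_\nu[\tau_\delta]}\ \ge\ \frac{\sqrt{\ln(1/\delta)}-C\sqrt{d\Lambda}}{\sqrt{D_{\mathcal C}}}.$$

The proof, in Appendix C, constructs an environment with means $\lambda$ in which each arm occasionally copies its rewards from $\nu$. An arm can copy $n_a$ rewards with probability about $e^{-n_ad_{\rm KL}(\mu_a,\lambda_a)}$ and still have exactly the law prescribed by $\lambda_a$. The norm $\kappa$ measures how often all arms can do so at once.

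## 3 Algorithms

In this section and in Section 4.1, arm $a$ only needs to be $\sigma_a^2$-sub-Gaussian. The quantities $g$ and $D_{\mathcal C}$ are those of Gaussian arms with variances $\sigma_a^2$. We fix a model $\mathcal C$ whose norm has order $k$.

### 3.1 Corners

Our confidence regions are balls for the norm $\sqrt{\kappa(u^2)}$. We cover them with boxes, because a linear oracle can test a box in one call.

A *corner set* of accuracy $\eta\in[0,1]$ is a compact set $U\subset\mathbb R_+^d$ with two properties:

- every $u\ge0$ with $\kappa(u^2)\le1$ is dominated by an element of $U$;
- every $u\in U$ satisfies $\kappa(u^2)\le(1+\eta)^2$.

The positive part of the unit ball is always a corner set with $\eta=0$. For $N\in\mathbb R_{>0}^d$, define the *width* of a set $B\subset[d]$ and the *margin* of $N$ by

$$W_N(B)=\max_{u\in U}\sum_{a\in B}\frac{u_a\sigma_a}{\sqrt{N_a}},\qquad m(N)=\min_{J\ne I^*}\frac{\Delta_J}{W_N(I^*\triangle J)} .$$

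**Lemma 4.**

1. *The map $B\mapsto W_N(B)$ is monotone, subadditive, and positive on nonempty sets. It is at most $2\|\sigma\|_1$ when $N\ge\mathbf 1$.*
2. *The map $N\mapsto W_N(B)$ is convex and nonincreasing, and $W_{cN}=W_N/\sqrt c$.*
3. *If $z\ge0$ and $\kappa(Nx^2/\sigma^2)\le z^2$, then $|\langle x,\mathbf 1_I-\mathbf 1_J\rangle|\le zW_N(I\triangle J)$ for all $I,J$.*
4. *The function $m^2$ is superadditive, and $2g(\mu,N)/(1+\eta)^2\le m(N)^2\le2g(\mu,N)$.*

Under arbitrary dependence, $U=\{\mathbf 1\}$ is a corner set with $\eta=0$. The complexity then has the closed form

$$\frac1{D_{\mathcal C}}=2\inf_{w\in\mathcal S,\ w>0}\ \max_{J\ne I^*}\Big(\frac1{\Delta_J}\sum_{a\in I^*\triangle J}\frac{\sigma_a}{\sqrt{w_a}}\Big)^2. \tag{3}$$

### 3.2 CornerTrack Meta-Algorithm

**Estimator.** Let $\mu_t$ be the vector of empirical means after $t$ rounds. Let $I_t\in\arg\max_{I\in\mathcal I}\langle\mu_t,\mathbf 1_I\rangle$ and $\hat\Delta_{t,J}=\langle\mu_t,\mathbf 1_{I_t}-\mathbf 1_J\rangle$. With $b(t,y)=y+k\ln(11\,dt\,(y+2d))$, the exploration radius and the stopping radius are

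$$\rho_t=\sqrt{2b\big(t,5\ln(t+1)\big)},\qquad \beta_t=\sqrt{2b\big(t,\ln(t(t+1)/\delta)\big)} .$$

**Stopping and recommendation rules.** Let

$$\Gamma_t(z)=\max_{J\in\mathcal I}\big[zW_{N_t}(I_t\triangle J)-\hat\Delta_{t,J}\big].$$

Taking $J=I_t$ shows that $\Gamma_t(z)\ge0$. We stop and recommend $I_t$ as soon as $\Gamma_t(\beta_t)=0$. For $U=\{\mathbf 1\}$, this is the stopping rule of CLUCB.

**Optimism.** Empirical gaps can be much smaller than the true ones, so we enlarge them by the current uncertainty. The sampling proportions approximately minimize

$$\Psi_t(w)=\max_{J\ne I_t}\frac{W_w(I_t\triangle J)}{\hat\Delta_{t,J}+\Gamma_t(2\rho_t)} .$$

Each denominator is at least $2\rho_tW_{N_t}(I_t\triangle J)>0$. Katz-Samuels et al. (2020) use a similar regularization with a fixed schedule. Ours is driven by the data and eventually becomes zero.

**Tracking.** We round proportions to actions using a residual vector and Carathéodory's theorem, in the spirit of Bárány and Grinberg (1981). Each arm falls behind by at most $d$ observations, whatever the size of $\mathcal A$.

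> **Algorithm 1: CornerTrack**
>
> For each arm, play $d+1$ times an action containing it. Set $n_0=d(d+1)$ and $R=0$.
>
> For $t=n_0,n_0+1,\dots$:
> 1. If $\Gamma_t(\beta_t)=0$, return $I_t$.
> 2. Choose a positive $w_{t+1}\in\mathcal S$ with $\Psi_t(w_{t+1})\le(1+\frac1{3t})\inf_{w\in\mathcal S,\,w>0}\Psi_t(w)$.
> 3. Write $R+w_{t+1}=\sum_{i=1}^{d+1}c_i\mathbf 1_{B_i}$, where $c_i\ge0$, $\sum_ic_i=d+1$, and each $B_i$ is a subset of an action.
> 4. Pick $i$ with $c_i\ge1$. Play an action containing $B_i$, and set $R\leftarrow R+w_{t+1}-\mathbf 1_{B_i}$.

If $R\in d\mathcal S$, then $R+w_{t+1}\in(d+1)\mathcal S$, so Step 3 is possible by Carathéodory's theorem. Step 4 returns $R$ to $d\mathcal S$. In particular $R\le d\mathbf 1$ at all times, and the initialization gives

$$N_t\ \ge\ V_t:=\mathbf 1+\sum_{s=n_0+1}^tw_s . \tag{4}$$

**Theorem 5.** *CornerTrack is $\delta$-PAC for $\mathcal C$.*

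### 3.3 Oracle-Efficient Instances

For a fixed corner $u$, the quantity $\sum_{a\in I_t\triangle J}u_a\sigma_a/\sqrt{N_a}$ is affine in $\mathbf 1_J$. The computational cost is therefore governed by the number of corners. We count oracle calls and arithmetic operations on real numbers, square roots and logarithms included.

**Theorem 6.** *For a finite corner set $U$, round $t$ of CornerTrack can be executed at a cost polynomial in $d$, $|U|$, $\ln t$ and $\ln(2+L)$, for all action and answer sets. The following explicit corner sets are available.*

- *Arbitrary dependence: $|U|=1$, with $\eta=0$.*
- *$k$ independent groups of arms, with arbitrary dependence inside each group: $|U|\le(2+\sqrt k/\eta)^k$.*
- *$k$-wise independence: $|U|\le d^{k-1}(2+\sqrt k/\eta)^k$.*

For fixed $k$ and $\eta=(1+L)^{-1/2}$, these sizes are polynomial in $d$ and $\ln(1/\delta)$.

## 4 Sample Complexity Upper Bound

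We first give a finite-time bound for CornerTrack. We then show that Theorem 3 is also tight for general exponential families.

### 4.1 Finite-time Upper Bound

**Theorem 7.** *Let $\mathcal C$ have a norm of order $k$, and let $U$ have accuracy $\eta$. On every sub-Gaussian environment $\nu\in\mathcal C$ with a unique best answer, CornerTrack satisfies*

$$\sqrt{\mathbb E_\nu[\tau_\delta]}\ \le\ \frac{(1+\eta)\sqrt{\ln(1/\delta)}+C\Lambda\sqrt k}{\sqrt{D_{\mathcal C}}}+C\big(d+\sqrt\Lambda\big).$$

*For Gaussian arms it is therefore asymptotically optimal whenever $\eta\to0$ as $\delta\to0$.*

Under arbitrary dependence, $k=1$ and $\eta=0$. The bound is then $O\big((\ln(1/\delta)+\Lambda^2)/D_{\mathcal C}+d^2+\Lambda\big)$ at every confidence level.

**Proof Scheme.** The proof is in Appendix E. Fix a horizon $t$, and suppose that the confidence regions of radius $\rho_s$ are valid for $\sqrt t\le s\le t$. We follow the potential

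$$\gamma_s=\max_{J\in\mathcal I}\big[3\rho_tW_{V_s}(I^*\triangle J)-\Delta_J\big].$$

Even when $I_s$ is wrong, optimism makes $w_{s+1}$ within a constant factor of optimal for all gaps larger than $\gamma_s$. By convexity of the widths, the potential halves every $O(1+\rho_t^2/D_{\mathcal C})$ rounds. It vanishes after logarithmically many halvings.

From then on $I_s=I^*$, and every gap is known with relative error at most $\rho_t/m(V_s)$. Since $m^2$ is superadditive, $m(V_s)^2$ grows at nearly the optimal rate. The algorithm stops once $m(V_t)\ge\beta_t+\rho_t$.

### 4.2 General Exponential Families

**Theorem 8.** *In the setting of Section 2.1, every dependence model $\mathcal C$ admits strategies that are $\delta$-PAC for $\mathcal C$ and satisfy*

$$\lim_{\delta\to0}\frac{\mathbb E_\nu[\tau_\delta]}{\ln(1/\delta)}=\frac1{D_{\mathcal C}}$$

*on every $\nu\in\mathcal C$ with means in $\mathcal M$.*

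The strategies are described in Appendix G. We make no claim about their computational cost.

## 5 Examples

We write $D_{\rm ind}$, $D_{\rm arb}$ and $D_{(k)}$ for the complexities under independence, arbitrary dependence and $k$-wise independence. The arms are Gaussian throughout this section.

**Two arms.** Suppose that arms are played one at a time and that the gap is $\Delta$. Formulas (1) and (3) give

$$\frac1{D_{\rm ind}}=\frac{2(\sigma_1+\sigma_2)^2}{\Delta^2},\qquad \frac1{D_{\rm arb}}=\frac{2(\sigma_1^{2/3}+\sigma_2^{2/3})^3}{\Delta^2}.$$

The optimal allocation changes from $w\propto\sigma$ to $w\propto\sigma^{2/3}$, and for equal variances the sample complexity doubles. By Theorem 3, an algorithm attaining (1) is not $\delta$-PAC under arbitrary dependence once $\delta$ is small.

**Two disjoint paths.** Suppose that two answers partition $d$ arms of unit variance, with gap $\Delta$, and that arms are played one at a time. By symmetry and Lemma 4(4), uniform sampling is optimal. By symmetry and convexity, the closest alternative moves each arm by $\Delta/d$. Hence

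$$\frac1{D_{(k)}}=\frac{2d^3}{k\Delta^2}.$$

The ratio between $k=1$ and $k=d$ is the factor $d$ that Chen et al. (2017) found for per-arm confidence bounds.

**Matroids and short edges.** Suppose that adjacent vertices of $\operatorname{conv}\{\mathbf 1_I:I\in\mathcal I\}$ differ in at most $k$ arms. If $\lambda\in\mathrm{Alt}(\mu)$, some neighbor $J$ of $I^*$ beats $I^*$ under $\lambda$. It still does when $\lambda$ is reset to $\mu$ outside $I^*\triangle J$. Therefore

$$D_{\rm arb}\le D_{(k)}=D_{\rm ind}\le kD_{\rm arb}.$$

Best-arm identification, and more generally matroid bases, have $k=2$. For these answer sets and any action set, CornerTrack attains the same leading constant as CombGame. It needs only pairwise independence, and its bound has none of the terms in $|\mathcal A|^2$ and $|\mathcal I|$ that appear in the analysis of CombGame.

**Correlation within rounds.** Suppose that each round draws a fresh vector from $\mathcal N(\mu,\Sigma)$, where only the diagonal $\sigma^2$ is known. The successive observations of an arm, continued by fresh draws, form an i.i.d. sequence. So Theorems 5–7 apply with $U=\{\mathbf 1\}$.

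Let $r$ be the number of actions needed to cover all arms. For the least favorable $\Sigma$, the constant $1/D_{\rm arb}$ cannot be improved by more than a factor $r$, even if $\Sigma$ is known. To see this, put

$$s=2\cdot\mathbf 1_{I^*}-\mathbf 1,\qquad z^*=\min_{J\neq I^*}\frac{\Delta_J}{\sum_{a\in I^*\triangle J}\sigma_a},$$

and take the correlation matrix $(1-\varepsilon)ss^\top+\varepsilon\,\mathrm{Id}$. For $z>z^*$, the answer $I^*$ is not optimal at $\mu-z\sigma s$. The divergence to this alternative is at most $z^2/(2(1-\varepsilon))$ per round. Meanwhile, (3) with $w=\mathbf 1/r$ gives $D_{\rm arb}\ge(z^*)^2/(2r)$. The usual change-of-measure bound yields the claim as $\varepsilon\to0$.

## 6 Conclusion

We showed that a dependence assumption affects the asymptotic sample complexity only through one norm. When the unit ball of that norm is well covered by few boxes, the optimum is attainable in polynomial time for all combinatorial action and answer sets. This includes the case in which no independence is assumed.

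Three questions remain. Our lower bound uses dependence between different rounds. If the rounds are known to be independent, Section 5 determines the worst-case constant only up to the covering number $r$. Next, the finite-time lower bound becomes tight only when $\ln(1/\delta)$ is large compared with $d\Lambda$, and we do not claim optimality below that range. Finally, our implementation relies on the ellipsoid method. A version with one call to each oracle per round would be more useful in practice.

## Appendix A. Notation and Outline

We write $D=D_{\mathcal C}$ and $\tau=\tau_\delta$. The mean of the first $n$ rewards of arm $a$ is $\bar X_a(n)$.

- Appendix B proves Lemma 1 and Proposition 2.
- Appendix C proves Theorem 3.
- Appendix D proves Lemma 4 and Theorem 5.
- Appendices E, F and G prove Theorems 7, 6 and 8.

For Gaussian arms, every $\lambda\in\mathrm{Alt}(\mu)$ satisfies $\max_a|\lambda_a-\mu_a|/\sigma_a\ge\Delta_{\min}/\|\sigma\|_1$. Taking $w=\mathbf 1/d$ in (2) gives

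$$1/D\le 2d\,\|\sigma\|_1^2/\Delta_{\min}^2. \tag{5}$$

## Appendix B. The Dependence Norm

**Proof of Lemma 1.** The function $\kappa_0$ is monotone and at least $\max_ax_a$. By (D1), it is at most $\sum_ax_a$.

Suppose that $Z$ is feasible for $x$ and that an independent $Z'$ is feasible for $x'$. By (D2) and (D3), the product $ZZ'$ is feasible for $x+x'$. So $\kappa_0$ is subadditive. With monotonicity, this gives $|\kappa_0(x)-\kappa_0(x')|\le\|x-x'\|_1$.

Fekete's lemma, applied to the continuous subadditive function $t\mapsto\kappa_0(tx)$, shows that the limit exists and equals $\inf_{t>0}\kappa_0(tx)/t$. The stated properties of $\kappa$ follow.

Finally, $x\mapsto\kappa(|x|)$ is a monotone norm. So $\kappa(x)=\max_{p\in P}\langle p,x\rangle$ on $\mathbb R_+^d$, for some compact $P\subset\mathbb R_+^d$. Hence $\sqrt{\kappa(u^2)}$ is a maximum of Euclidean seminorms, and it is positive for $u\ne0$. ∎

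**Proof of Proposition 2.** Let $\kappa^*$ be the expression in Table 1. It is homogeneous, so it suffices to prove $\kappa^*\le\kappa_0\le\kappa^*+d\ln(2d)$.

*Dependency graphs and $k$-wise independence.* Here $\kappa^*(x)=\sum_{a\in S}x_a$ for a set $S$ of mutually independent components. So $\mathbb P[Z=\mathbf 1]\le e^{-\kappa^*(x)}$ for every feasible $Z$, which is the first inequality.

For the second, put $f(S)=(2d)^{-|S|}e^{-\kappa^*(x\mathbf 1_S)}$ and $\pi(S)=\sum_{T\supset S}(-1)^{|T\setminus S|}f(T)$. Since $\kappa^*$ is monotone,

$$\pi(S)\ge f(S)\Big(1-\sum_{j\ge1}\binom dj(2d)^{-j}\Big)\ge f(S)(2-\sqrt e)>0 .$$

Möbius inversion gives $\sum_{T\supset S}\pi(T)=f(S)$, and $f(\emptyset)=1$. So there is a binary vector $Z$ with $\mathbb P[Z\ge\mathbf 1_S]=f(S)$ for all $S$.

For a dependency graph, $f(S\cup T)=f(S)f(T)$ whenever $S$ and $T$ are disjoint and not joined by an edge. For $k$-wise independence, $f(S)=\prod_{a\in S}f(\{a\})$ whenever $|S|\le k$. The probabilities $\mathbb P[Z\ge\mathbf 1_S]$ determine the law of every subvector of $Z$, so $Z\in\mathcal C$ in both cases. Moreover $\mathbb P[Z_a=1]\le e^{-x_a}$ and $\mathbb P[Z=\mathbf 1]=(2d)^{-d}e^{-\kappa^*(x)}$.

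*Latent sources.* We use the inequality of Finner (1992). Let $f_a\ge0$ be functions of independent variables. Let $p_a\ge0$ be weights such that, for each variable, the weights of the functions depending on it sum to at most $1$. Then $\mathbb E\prod_af_a^{p_a}\le\prod_a(\mathbb Ef_a)^{p_a}$.

Every $p$ allowed in Table 1 meets this condition. This includes the private variables, because $\mathcal V_a\ne\emptyset$ forces $p_a\le1$. Taking $f_a=Z_a$ gives $\kappa_0\ge\kappa^*$.

By linear programming duality, there are $y_s\ge0$ with $\sum_{s\in\mathcal V_a}y_s\ge x_a$ for all $a$ and $\sum_sy_s=\kappa^*(x)$. Let source $s$ be a Bernoulli variable with mean $e^{-y_s}$, and let $Z_a$ be the product of the sources in $\mathcal V_a$. This gives $\kappa_0\le\kappa^*$. ∎

## Appendix C. Proof of Theorem 3

The following lemma replaces the usual transportation inequality.

**Lemma 9.** *Let $\nu\in\mathcal C$ have means $\mu$. Let $\lambda\in\mathrm{Alt}(\mu)$, $n\in\mathbb N^d$ and $x\in\mathbb R_+^d$. Let $\mathcal T$ be the event that, for each arm $a$, the log-likelihood ratio of $\mu_a$ against $\lambda_a$ on the first $n_a$ rewards is at most $x_a$. Every strategy that is $\delta$-PAC for $\mathcal C$ satisfies*

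$$\mathbb P_\nu\big[\tau<\infty,\ \hat I=I^*,\ N_\tau\le n,\ \mathcal T\big]\le\delta\,e^{\kappa_0(x)} .$$

**Proof.** Let $P_a$ and $Q_a$ be the laws of $n_a$ rewards with means $\mu_a$ and $\lambda_a$. Let $\mathcal T_a=\{dP_a/dQ_a\le e^{x_a}\}$. Draw $X\sim\nu$. Independently, draw a binary $Z\in\mathcal C$ with $p_a:=\mathbb P[Z_a=1]\le e^{-x_a}$. The measure

$$Q_a'=Q_a-p_aP_a(\cdot\cap\mathcal T_a)$$

is nonnegative, and its mass is $1-p_aP_a(\mathcal T_a)$.

Define a new sequence $X_a'$ as follows. If $Z_a=1$ and the first $n_a$ rewards of $X_a$ lie in $\mathcal T_a$, copy these rewards. Otherwise, draw the first $n_a$ rewards from the normalization of $Q_a'$. This second case has probability zero if $Q_a'=0$. Then continue with i.i.d. rewards of mean $\lambda_a$. All additional draws are independent across arms and independent of $(X,Z)$.

The first $n_a$ rewards of $X_a'$ have law $p_aP_a(\cdot\cap\mathcal T_a)+Q_a'=Q_a$. So $X'_a$ is an i.i.d. sequence with mean $\lambda_a$. By (D1)–(D3), the law $\nu'$ of $X'$ belongs to $\mathcal C$.

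Run the strategy on $X$ and on $X'$ with the same seed, and let $E$ be the event in the statement. On $E\cap\{Z=\mathbf 1\}$ the two runs coincide, so the second returns $I^*$, which is wrong for $\nu'$. Since $Z$ is independent of $E$, we get $\mathbb P_\nu[E]\,\mathbb P[Z=\mathbf 1]\le\delta$. Optimizing over $Z$ proves the lemma. ∎

### C.1 Asymptotic bound

Fix $\varepsilon\in(0,1)$. Rounding the points of $\mathcal S$ up to multiples of $\varepsilon/d$ produces a finite set $\mathcal N\subset(1+\varepsilon)\mathcal S$. For each $v\in\mathcal N$, choose $\lambda^v\in\mathrm{Alt}(\mu)$ with

$$\kappa\big(v\,d_{\rm KL}(\mu,\lambda^v)\big)\le(1+\varepsilon)D+\varepsilon .$$

Put $x^v=v\,d_{\rm KL}(\mu,\lambda^v)+(\varepsilon/d)\mathbf 1$ and $D'=(1+\varepsilon)D+3\varepsilon$. Then $\kappa(x^v)<D'$, so $\kappa_0(tx^v)\le tD'$ for all large $t$.

Let $\mathcal T^v$ be the event of Lemma 9 for $\lambda^v$, $n=\lfloor tv\rfloor$ and $x=tx^v$. By the law of large numbers for each arm, $\mathbb P_\nu[\mathcal T^v]\to1$ as $t\to\infty$. If $\tau\le t$, then $N_\tau\le\lfloor tv\rfloor$ for some $v\in\mathcal N$. Hence, for large $t$,

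$$\mathbb P_\nu[\tau\le t]\le\delta+\sum_{v\in\mathcal N}\big(1-\mathbb P_\nu[\mathcal T^v]+\delta e^{tD'}\big).$$

For $t=\lfloor(1-\varepsilon)L/D'\rfloor$, the right side tends to $0$ as $\delta\to0$. So $\liminf\mathbb E_\nu[\tau]/L\ge(1-\varepsilon)/D'$, and we let $\varepsilon\to0$.

### C.2 Finite-time bound

Fix an integer $t\ge0$, and let $c=\sqrt{2\ln(2d(t+1)(1+L))}$. Let $\mathcal G$ be the event that $|\bar X_a(j)-\mu_a|\le c\sigma_a/\sqrt j$ for all $a$ and all $1\le j\le t$. A union bound gives $\mathbb P_\nu[\mathcal G]\ge1-1/(1+L)$.

Take an integer vector $n\in t\mathcal S$ and $\lambda\in\mathrm{Alt}(\mu)$. Put $u=\sqrt n\,|\lambda-\mu|/\sigma$. On $\mathcal G$, the log-likelihood ratio of arm $a$ is at most

$$u_a^2/2+cu_a\le(u_a+c)^2/2=:x_a .$$

By Proposition 2 and the triangle inequality from Lemma 1,

$$\kappa_0(x)\le d\ln(2d)+\tfrac12\big(\sqrt{\kappa(u^2)}+c\sqrt d\big)^2 .$$

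Also $\inf_\lambda\kappa(u^2)=2g(\mu,n)\le2Dt$. Apply Lemma 9 and sum over the at most $(t+1)^d$ vectors $n$:

$$\mathbb P_\nu[\tau\le t]\le\delta+\frac1{1+L}+\delta\,(2d(t+1))^d\exp\Big(\big(\sqrt{Dt}+c\sqrt{d/2}\big)^2\Big).$$

For $t\le L/D$, (5) gives $\ln(t+1)\le2\Lambda$. So, for a universal constant $C_1$, the last term is at most

$$\frac{\delta}{1+L}\exp\Big(\big(\sqrt{Dt}+C_1\sqrt{d\Lambda}\big)^2\Big).$$

We may assume $\sqrt L\ge C_1\sqrt{d\Lambda}$, since otherwise the claim is trivial. Take $t^*=(\sqrt L-C_1\sqrt{d\Lambda})^2/D$ and $t=\lfloor t^*\rfloor$. Then $\mathbb P_\nu[\tau\le t]\le3/(1+L)$, and therefore

$$\sqrt{D\,\mathbb E_\nu[\tau]}\ge\sqrt{Dt^*}\Big(1-\frac3{1+L}\Big)\ge\sqrt L-C_1\sqrt{d\Lambda}-\frac32 .$$

Since $d\Lambda\ge1$, this completes the proof. ∎

## Appendix D. Proof of Lemma 4 and Theorem 5

**Proof of Lemma 4.** Every unit vector is dominated by a corner, and every corner is at most $2\cdot\mathbf 1$. Items 1 and 2 then follow from the definition of $W$. For item 3 with $z>0$, the vector $\sqrt N|x|/(z\sigma)$ is dominated by a corner. The case $z=0$ is trivial.

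For item 4, note that $1/m$ is convex and that $m(cN)^2=c\,m(N)^2$. Let $p=m(N)^2$ and $q=m(N')^2$. The function $1/m$ equals $1$ at $N/p$ and at $N'/q$. It is thus at most $1$ at their convex combination $(N+N')/(p+q)$. This means $m(N+N')^2\ge p+q$.

If $\lambda\in\mathrm{Alt}(\mu)$, some $J\ne I^*$ has $\langle\lambda-\mu,\mathbf 1_J-\mathbf 1_{I^*}\rangle>\Delta_J$. Item 3 then gives $m(N)^2\le2\kappa(N\,d_{\rm KL}(\mu,\lambda))$. So $m(N)^2\le2g(\mu,N)$.

Conversely, let $J$ attain $m(N)$, and let $u\in U$ attain $W_N(I^*\triangle J)$. For $z>m(N)$, the answer $J$ beats $I^*$ at

$$\lambda=\mu+z\,(u\sigma/\sqrt N)\,(\mathbf 1_J-\mathbf 1_{I^*}).$$

Hence $2g(\mu,N)\le z^2\kappa(u^2)\le z^2(1+\eta)^2$, and we let $z\downarrow m(N)$. ∎

### D.1 Deviation inequality

Put $\xi_a=\max_{1\le n\le t}n\,d_{\rm KL}(\bar X_a(n),\mu_a)$. For an exponential family, $d_{\rm KL}(\cdot,\mu_a)$ is understood as the Cramér rate function. For a sub-Gaussian arm, it is the Gaussian divergence.

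**Lemma 10.** *Suppose that $\nu\in\mathcal C$ and that $\kappa$ has order $k$. For all $t\ge1$ and $y\ge0$, we have $\mathbb P_\nu[\kappa(\xi)>b(t,y)]\le e^{-y}$.*

**Proof.** Let $\zeta_a=(\xi_a-\ln(2t))_+$. Chernoff's bound and a union bound over $n$ give $\mathbb P[\zeta_a\ge z]\le e^{-z}$ for all $z\ge0$. By (D2) and the definition of $\kappa_0$, every $j\in\mathbb N^d$ satisfies

$$\mathbb P[\zeta\ge j]\le e^{-\kappa_0(j)}\le e^{-\kappa(j)} .$$

Let $h=\lceil y+\ln(2d)\rceil\le y+2d$ and $z=y+\ln2+k\ln(dh)$. With probability at least $1-e^{-y}/2$, all $\zeta_a$ are below $h$. If in addition $\kappa(\lfloor\zeta\rfloor)\ge z$, then $\zeta\ge j$ for some $j\in\{0,\dots,h-1\}^d$ with at most $k$ nonzero entries and $\kappa(j)\ge z$. There are at most $(dh)^k$ such vectors, so this event has probability at most $e^{-y}/2$.

Outside the two exceptional events, $\kappa(\mathbf 1)\le k$ gives

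$$\kappa(\xi)\le\kappa(\lfloor\zeta\rfloor)+(1+\ln(2t))\,\kappa(\mathbf 1)\le y+k\ln(4e\,dth)\le b(t,y).\qquad∎$$

### D.2 Proof of Theorem 5

For $t\ge n_0$ we have $\mathbf 1\le N_t\le t\mathbf 1$. By Lemma 10, with probability at least $1-\sum_t\delta/(t(t+1))\ge1-\delta$, every $t\ge n_0$ satisfies

$$\kappa\big(N_t(\mu_t-\mu)^2/\sigma^2\big)\le\beta_t^2 .$$

Suppose that this holds and that the algorithm stops at time $t$. By Lemma 4(3), every $J\in\mathcal I$ satisfies

$$\langle\mu,\mathbf 1_{I_t}-\mathbf 1_J\rangle\ge\hat\Delta_{t,J}-\beta_tW_{N_t}(I_t\triangle J)\ge0 .$$

So $I_t=I^*$. The algorithm stops almost surely by Theorem 7, whose proof does not use Theorem 5. ∎

## Appendix E. Proof of Theorem 7

Let $\Phi=\inf_{w\in\mathcal S,\,w>0}1/m(w)$. Mixing any $w$ with a small multiple of $\mathbf 1/d$ shows that the supremum in (2) can be taken over positive $w$. Lemma 4(4) therefore gives

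$$0<\Phi\le(1+\eta)/\sqrt{2D}. \tag{6}$$

Fix $t$, and write $\rho=\rho_t$ and $s_0=\max\{n_0,\lceil\sqrt t\rceil\}$. Let $\mathcal E_t$ be the event that the bound of Lemma 10 holds with parameters $(s,5\ln(s+1))$ for all $s\ge\sqrt t$. Then

$$\mathbb P_\nu[\mathcal E_t^{\complement}]\le\sum_{s\ge\sqrt t}(s+1)^{-5}\le\frac1{4t^2}.$$

Assume from now on that $\mathcal E_t$ holds and that $\tau>t$. By Lemma 4(3), for $s_0\le s\le t$ and all $I,J$,

$$|\langle\mu_s-\mu,\mathbf 1_I-\mathbf 1_J\rangle|\le\rho_sW_{N_s}(I\triangle J)\le\rho W_{V_s}(I\triangle J). \tag{7}$$

Recall that $\gamma_s=\max_{J\in\mathcal I}[3\rho W_{V_s}(I^*\triangle J)-\Delta_J]$. It is nonnegative and nonincreasing in $s$. We repeatedly use the triangle inequality $W(I\triangle J)\le W(I\triangle I')+W(I'\triangle J)$, which follows from Lemma 4(1).

### E.1 Effect of optimism

**Lemma 11.** *For $s_0\le s\le t$ and all $J\in\mathcal I$,*

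$$W_{w_{s+1}}(I^*\triangle J)\le4\Phi\,(\Delta_J+4\gamma_s).$$

*If $\gamma_s=0$, then $I_s=I^*$ and $\Gamma_s(2\rho_s)=0$.*

**Proof.** Write $\hat\gamma=\Gamma_s(2\rho_s)$ and $\hat\Delta_J=\hat\Delta_{s,J}$. By (7) and the definition of $\hat\gamma$,

$$\big|\hat\Delta_J-(\Delta_J-\Delta_{I_s})\big|\le(\hat\Delta_J+\hat\gamma)/2 .$$

Taking $J=I^*$ gives $\hat\Delta_{I^*}+2\Delta_{I_s}\le\hat\gamma$. For general $J$ we deduce

$$\Delta_J+\Delta_{I_s}\le\tfrac32(\hat\Delta_J+\hat\gamma),\qquad \hat\Delta_J\le2\Delta_J+\hat\gamma .$$

Every positive $w$ satisfies $W_w(I_s\triangle J)\le(\Delta_J+\Delta_{I_s})/m(w)$. Hence $\inf_w\Psi_s(w)\le\frac32\Phi$, and $\Psi_s(w_{s+1})\le2\Phi$. It follows that

$$W_{w_{s+1}}(I^*\triangle J)\le2\Phi\,(\hat\Delta_J+\hat\Delta_{I^*}+2\hat\gamma)\le4\Phi\,(\Delta_J+2\hat\gamma).$$

It remains to show that $\hat\gamma\le2\gamma_s$. By the optimality of $I_s$ and (7),

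$$\hat\Delta_J\ge\langle\mu_s,\mathbf 1_{I^*}-\mathbf 1_J\rangle\ge\Delta_J-\rho W_{V_s}(I^*\triangle J).$$

Therefore $2\rho W_{V_s}(I^*\triangle J)-\hat\Delta_J\le\gamma_s$ for every $J$. For $J=I_s$ this reads $2\rho W_{V_s}(I^*\triangle I_s)\le\gamma_s$. Adding the two inequalities and using the triangle inequality gives $\hat\gamma\le2\gamma_s$. If $\gamma_s=0$, then $\hat\gamma=0$ and $W_{V_s}(I^*\triangle I_s)=0$, so $I_s=I^*$. ∎

### E.2 The potential vanishes

Let $q=\lceil(96\rho\Phi)^2\rceil$, and suppose that $s_0\le s$ and $s+q\le t$. The vector $V_{s+q}$ dominates $q$ times the average of $w_{s+1},\dots,w_{s+q}$. By Lemma 11 and Lemma 4(2),

$$3\rho W_{V_{s+q}}(I^*\triangle J)\le\frac{12\rho\Phi}{\sqrt q}(\Delta_J+4\gamma_s)\le\frac{\Delta_J}8+\frac{\gamma_s}2 .$$

So $\gamma_{s+q}\le\gamma_s/2$, and $\gamma_{s+q}=0$ if $\gamma_s\le\Delta_{\min}$. By Lemma 4(1), $\gamma_{s_0}\le6\rho\|\sigma\|_1$. Put

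$$H_t=1+\big\lceil\log_2(1+6\rho_t\|\sigma\|_1/\Delta_{\min})\big\rceil,\qquad s_1=s_0+H_tq .$$

Then $\gamma_s=0$ for all $s_1\le s\le t$.

### E.3 The margin grows at the optimal rate

Suppose that $n:=t-s_1\ge1$, and let $s_1\le s\le t$. Since $\gamma_s=0$, we have $\varepsilon_s:=\rho/m(V_s)\le1/3$. By Lemma 11, $I_s=I^*$ and $\Gamma_s(2\rho_s)=0$. By (7), $|\hat\Delta_{s,J}-\Delta_J|\le\varepsilon_s\Delta_J$ for all $J$. Hence every positive $w$ satisfies

$$(1-\varepsilon_s)\Psi_s(w)\le1/m(w)\le(1+\varepsilon_s)\Psi_s(w).$$

The choice of $w_{s+1}$ then gives

$$\Phi^2m(w_{s+1})^2\ge\Big(\frac{1-\varepsilon_s}{1+\varepsilon_s}\Big)^2\Big(1+\frac1{3s}\Big)^{-2}\ge\max\Big\{\frac18,\ 1-4\varepsilon_s-\frac2{3s}\Big\}.$$

Recall that $m^2$ is superadditive. The first term of the maximum gives $m(V_{s_1+j})^2\ge j/(8\Phi^2)$, so $\varepsilon_{s_1+j}\le\sqrt8\,\rho\Phi/\sqrt j$ for $1\le j\le n$. Summing the second term over $s_1\le s<t$ gives

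$$\Phi^2m(V_t)^2\ge n-\frac43-8\sqrt8\,\rho\Phi\sqrt n-\frac43\sqrt n\ge n-(23\rho\Phi+3)\sqrt n .$$

By (7) and (4), $\hat\Delta_{t,J}\ge(m(V_t)-\rho)\,W_{N_t}(I^*\triangle J)$ for all $J$. The algorithm has not stopped at time $t$, so $m(V_t)<\beta_t+\rho$. Solving the quadratic inequality yields

$$\sqrt n\le\Phi(\beta_t+24\rho)+3 .$$

### E.4 Stopping time upper bound

Whether or not $t>s_1$, we have shown

$$t\le\sqrt t+n_0+H_tq+\big(\Phi(\beta_t+24\rho)+3\big)^2 .$$

For $z\ge0$, the inequality $t\le\sqrt t+z$ implies $\sqrt t\le1+\sqrt z$. Therefore

$$\sqrt t\le\Phi\big(\beta_t+120\rho_t\sqrt{H_t}\big)+\sqrt{H_t}+d+5 . \tag{8}$$

Let $T_0$ be the largest integer satisfying (8). For $t>T_0$ we have $\mathcal E_t\subset\{\tau\le t\}$, so

$$\mathbb E_\nu[\tau]=\sum_{t\ge0}\mathbb P_\nu[\tau>t]\le T_0+1+\sum_{t\ge1}\frac1{4t^2}\le T_0+2 .$$

By (5) and (6), the right side of (8) is at most $e^{C\Lambda}\ln(et)$. Hence $\ln T_0\le C\Lambda$. At $t=T_0$ this gives

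$$\beta_t\le\sqrt{2L}+C\sqrt{k\Lambda},\qquad \rho_t\le C\sqrt{k\Lambda},\qquad H_t\le C\Lambda .$$

Substituting these bounds and (6) into (8) proves the theorem. ∎

## Appendix F. Proof of Theorem 6

**Corner sets.** Let $u\ge0$ satisfy $\kappa(u^2)\le1$, so that $u\le\mathbf 1$.

For $k$ independent groups, $\kappa$ is the sum of the group maxima. Raising each coordinate of $u$ to the maximum of its group leaves $\kappa(u^2)$ unchanged. The result is described by $k$ values.

For $k$-wise independence, raise every coordinate smaller than the $k$-th largest to that value. Again $\kappa(u^2)$ is unchanged. The result is described by $k-1$ positions and $k$ values.

In both cases, round the values up to multiples of $\eta/\sqrt k$. Since $\kappa(\mathbf 1)=k$, this increases $\sqrt{\kappa(u^2)}$ by at most $\eta$. Let $U$ consist of the vectors of this form with entries below $1+\eta/\sqrt k$ and norm at most $1+\eta$. It is a corner set of the stated size.

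**Answer oracle.** One call gives $I_t$, and $|U|$ calls give $\Gamma_t(z)$. For $z>0$, the inequality $\Psi_t(w)\le z$ is equivalent to

$$\max_{J\in\mathcal I}\big[W_w(I_t\triangle J)-z\hat\Delta_{t,J}\big]\le z\,\Gamma_t(2\rho_t),$$

which also takes $|U|$ calls to check. So $\Psi_t$ can be evaluated by bisection, provided its range is controlled.

We always have $\Psi_t(N_t)\le1/(2\rho_t)$, with equality if $\Gamma_t(2\rho_t)>0$. If $\Gamma_t(2\rho_t)=0$ and the algorithm has not stopped, then $\Psi_t(N_t)>1/\beta_t$. Let $\theta=1/(8dt)$ and $F(v)=\Psi_t(v+\theta\mathbf 1)$. Since $\mathbf 1\le N_t\le t\mathbf 1$, every $v\in\mathcal S$ satisfies

$$\Psi_t(N_t)/\sqrt2\le F(v)\le\sqrt{t/\theta}\ \Psi_t(N_t).$$

The function $F$ is convex. On $\mathcal S$, the quantities $F$, $1/F$ and the Lipschitz constant of $F$ are bounded by polynomials in $d$, $t$ and $L$. Continuing each $(v_a+\theta)^{-1/2}$ by its tangent for $v_a<0$ extends $F$ to a convex function on $\mathbb R^d$, which is evaluated in the same way.

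**Action oracle.** The polytope $\mathcal S$ has $0$–$1$ vertices and contains $[0,1/d]^d$. To maximize $\langle c,\cdot\rangle$ over it, call the action oracle at the positive part of $c$ and drop the arms with $c_a\le0$. We use three results of Grötschel, Lovász and Schrijver (1988), each of which holds in oracle-polynomial time.

- Linear optimization over such a polytope yields a separation oracle (Theorem 6.4.9).
- A convex function given by an evaluation oracle can be minimized over it to any accuracy, in time polynomial in the number of bits of the accuracy. The returned point is feasible up to that accuracy (Theorem 4.3.13).
- A rational point of the polytope can be written as a convex combination of at most $d+1$ vertices (Theorem 6.5.11).

A point $v$ within distance $\varepsilon$ of $\mathcal S$ is made feasible by taking $v_+/(1+d\varepsilon)$. We can thus compute $v\in\mathcal S$ with $F(v)\le(1+\frac1{8t})\min_{\mathcal S}F$. Then $w=(v+\theta\mathbf 1)/(1+d\theta)$ is a positive element of $\mathcal S$, and

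$$\Psi_t(w)=\sqrt{1+d\theta}\;F(v)\le\Big(1+\frac1{16t}\Big)\Big(1+\frac1{8t}\Big)\inf\Psi_t\le\Big(1+\frac1{3t}\Big)\inf\Psi_t .$$

This implements Step 2. For Step 3, we store $R$ as a combination of vertices, add a decomposition of $w$, and reduce to $d+1$ terms by Gaussian elimination. For Step 4, the action oracle at $\mathbf 1_{B_i}$ returns an action containing $B_i$. ∎

## Appendix G. Proof of Theorem 8

**The strategy.** Sampling has three stages.

1. Observe each arm $\lceil\sqrt L\rceil+d$ times, using $t_1=d(\lceil\sqrt L\rceil+d)$ rounds. Let $\tilde\mu$ be the vector of empirical means. If $\tilde\mu\in\mathcal M$, choose $\hat w\in\mathcal S$ with $g(\tilde\mu,\hat w)\ge\frac L{1+L}\sup_{w\in\mathcal S}g(\tilde\mu,w)$. A fixed finite grid contains such a point, by the rounding of Appendix C.1. Otherwise let $\hat w=\mathbf 1/d$.
2. Until round $\lceil L^2\rceil$, track the constant sequence $\hat w$ by Steps 3 and 4 of Algorithm 1.
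3. Afterwards, cycle through $d$ actions that cover the arms.

From round $t_1$ on, stop and return $I^*(\mu_t)$ as soon as $\mu_t\in\mathcal M$ and

$$g(\mu_t,N_t)>b_t:=b\big(t,\ln(t(t+1)/\delta)\big),$$

where $b$ is taken with $k=d$.

**Correctness.** If the returned answer is wrong, then $\mu\in\mathrm{Alt}(\mu_t)$, so $\kappa(N_t\,d_{\rm KL}(\mu_t,\mu))>b_t$. By Lemma 10, this happens for some $t$ with probability at most $\delta$. The strategy stops almost surely: in the third stage $\mu_t\to\mu$, and (9) below shows that $g(\mu_t,N_t)$ grows linearly, while $b_t$ grows logarithmically.

**Continuity.** Let $\vartheta_a$ map a mean of arm $a$ to its natural parameter. Then

$$d_{\rm KL}(\mu_a',\lambda_a)-d_{\rm KL}(\mu_a,\lambda_a)=d_{\rm KL}(\mu_a',\mu_a)+(\mu_a'-\mu_a)\big(\vartheta_a(\mu_a)-\vartheta_a(\lambda_a)\big).$$

The divergence $d_{\rm KL}(\mu_a,\lambda_a)$ is convex in $\vartheta_a(\lambda_a)$ and has a unique zero. Hence $|\vartheta_a(\mu_a)-\vartheta_a(\lambda_a)|\le c_\mu(1+d_{\rm KL}(\mu_a,\lambda_a))$, with $c_\mu$ independent of $\lambda$.

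Fix a small $\varepsilon>0$. There is thus an open box $\mathcal O\subset\mathcal M$ around $\mu$, on which the answer is $I^*$, such that for all $\mu'\in\mathcal O$, all $\lambda$ and all $a$,

$$|d_{\rm KL}(\mu'_a,\lambda_a)-d_{\rm KL}(\mu_a,\lambda_a)|\le\varepsilon\big(d_{\rm KL}(\mu_a,\lambda_a)+D/d^2\big).$$

By Lemma 1, it follows that

$$|g(\mu',w)-g(\mu,w)|\le\varepsilon\big(g(\mu,w)+D/d\big)\qquad\text{for all }\mu'\in\mathcal O,\ w\in\mathcal S. \tag{9}$$

**Sample complexity.** Let $\mathcal B_n$ be the event that $\bar X_a(j)$ lies outside the $a$-th side of $\mathcal O$ for some arm $a$ and some $j\ge n$. Chernoff's bound gives $\mathbb P_\nu[\mathcal B_n]\le c_1e^{-c_2n}$, where $c_1,c_2>0$ do not depend on $\delta$. Let $L$ be large.

Outside $\mathcal B_{\sqrt L}$, both $\tilde\mu$ and all later $\mu_t$ lie in $\mathcal O$. By (9), $g(\mu_t,\hat w)\ge(1-7\varepsilon)D$. For $t_1\le t\le L^2$, tracking gives $N_t\ge(t-t_1)\hat w$, and $b_t=L+O(\ln L)$. So on this event

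$$\tau\le\frac{L}{(1-7\varepsilon)D}+o(L).$$

For $t\ge3L^2$, the third stage gives $N_t\ge t\mathbf 1/(2d)$. Moreover $g(\mu,\mathbf 1/d)\ge D/d$. So outside $\mathcal B_{t/(2d)}$, (9) yields $g(\mu_t,N_t)\ge(1-2\varepsilon)Dt/(2d)>b_t$. Altogether,

$$\mathbb E_\nu[\tau]\le\frac{L}{(1-7\varepsilon)D}+o(L)+(3L^2+1)\,\mathbb P_\nu[\mathcal B_{\sqrt L}]+\sum_{t\ge3L^2}\mathbb P_\nu[\mathcal B_{t/(2d)}].$$

The last two terms tend to zero as $L\to\infty$. Letting $\varepsilon\to0$ gives $\limsup\mathbb E_\nu[\tau]/L\le1/D$. Theorem 3 gives the reverse inequality. ∎
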